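\documentclass{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Lgen}{L_{\mathrm{gen}}}
\newcommand{\Leq}{L_{\mathrm{eq}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\enc}{enc}

\title{How Much Stability Does Equivariance Cost\\ Nash Equilibrium Approximators?}
\author{Claude}
\date{Autonomous unpublished manuscript}

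\begin{document}
\maketitle

\begin{abstract}
Neural equilibrium approximators are commonly built to be equivariant under relabelings of the actions. We determine, up to logarithmic factors, what this constraint costs in Lipschitz constant. Fix the number of players and a sufficiently small target for the expected exploitability, and give each player $m$ actions. On every payoff distribution, some unconstrained Nash equilibrium (NE) approximator meets the target with Lipschitz constant $O(\log^2 m)$, and so does some equivariant approximator of correlated equilibrium. For equivariant NE approximators, the constant needed on the worst distribution lies between $\Omega(m)$ and $O(m\log^3 m)$.

The lower bound holds on bimatrix games that have no approximate symmetry, and on which an unconstrained $O(1)$-Lipschitz approximator is exact. If the payoffs carry independent uniform noise of width $\tau$, the worst-case constant becomes $\min\{m,1/\tau\}$ up to powers of $\log m$. A second construction extends the linear lower bound to every target below $1$, given sufficiently many players. Our upper bounds are existence results and make no claim of efficiency.
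\end{abstract}

\section{Introduction}

Renaming the actions of a game renames its equilibria in the same way. This is true of Nash equilibrium (NE), correlated equilibrium (CE) and coarse correlated equilibrium (CCE). Networks that predict equilibria from payoffs are therefore often designed to commute with such renamings~\cite{marris,liu}.

Duan, Ma and Deng~\cite{duan} asked whether this design is beneficial. For CE and CCE they showed that averaging an approximator over all relabelings makes it equivariant, without raising covering numbers or the expected error on permutation-invariant distributions. For NE they obtained the statement about error only in special cases. They also showed that equivariant approximators can miss equilibria and lose welfare in games with exact symmetries.

This leaves open whether equivariance can obstruct the basic task of finding \emph{some} approximate NE. Without a regularity requirement it cannot, because every game has an NE that respects its symmetries~\cite{nash}. Networks, however, are Lipschitz functions, and their Lipschitz constants control both their covering numbers and their response to errors in the payoffs. We therefore ask how large a Lipschitz constant is needed for a given accuracy, with and without equivariance.

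\subsection{Our Contributions}

Fix the number $n\ge2$ of players and a small enough target $\epsilon>0$ for the expected exploitability. The table gives the Lipschitz constant needed for $m$ actions per player, in the worst case over distributions.

\begin{center}
\begin{tabular}{lll}
\toprule
Approximator & Payoff distribution & Lipschitz constant\\
\midrule
NE, unconstrained & arbitrary & $O(\log^2 m)$\\
CE or CCE, equivariant & arbitrary & $O(\log^2 m)$\\
NE, equivariant & arbitrary & $\Omega(m)$ and $O(m\log^3 m)$\\
NE, equivariant & uniform noise of width $\tau$ & $\min\{m,1/\tau\}$, up to powers of $\log m$\\
\bottomrule
\end{tabular}
\end{center}

For the benefits, we give two constructions of equivariant NE approximators. The first works on every distribution and uses a form of color refinement that withstands perturbations. The second uses randomness already present in the payoffs as a substitute for labels. It shows that equivariance is nearly free on distributions such as independent uniform payoffs.

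For the limitations, our main result is a linear lower bound for bimatrix games (Theorem~\ref{thm:rigid}). It applies to every architecture, and it needs only one of the two equivariance properties defined in~\cite{duan}. Every game in the hard distribution is at constant distance from each of its nontrivial relabelings, and an unconstrained approximator with bounded Lipschitz constant solves all of them exactly. Hence no method of symmetrizing NE approximators can preserve both accuracy and stability.

We also prove a linear lower bound for every $\epsilon<1$ when $n$ is large enough (Theorem~\ref{thm:many}). Finally, we give a separation that assumes no regularity at all (Corollary~\ref{cor:samples}). When two players estimate the payoffs independently from Gaussian samples, polylogarithmically many samples per entry suffice in general, while equivariant rules can need $\Omega(m)$.

\subsection{Further Related Work}

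The learnability of NE approximators was studied in~\cite{learnable}. Tewolde et al.~\cite{tewolde} determine the complexity of finding equilibria that respect exact symmetries. Hu et al.~\cite{hu} study coordination between agents who do not share labels.

The best known limitation of equivariant maps is that they cannot break a symmetry of the input. Kaba and Ravanbakhsh~\cite{kaba} state a Lipschitz version of this principle, which we use in Theorem~\ref{thm:many}. On the games of Theorem~\ref{thm:rigid} that principle gives only a constant lower bound. Dym, Lawrence and Siegel~\cite{dym} show that continuous canonicalization is often impossible, which rules out one particular way of building equivariant models. In the other direction, Siegel et al.~\cite{siegel} and Bhattacharyya~\cite{bhatt} identify settings in which equivariance costs little when a given symmetric function is to be represented. Our problem differs because the approximator may choose among many correct outputs, and the set of correct outputs is not convex.

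Our proofs borrow several ideas. The upper bounds use small-support equilibria~\cite{lmm}, the exponential mechanism~\cite{mt}, correlated rounding~\cite{kt}, exact and approximate color refinement~\cite{grohe,kayali}, and the smaller-half argument of Hopcroft~\cite{hopcroft}. Reading labels from a random input goes back to the canonical labeling of random graphs~\cite{bes}. The lower bound follows Hirsch, Papadimitriou and Vavasis~\cite{hpv} in placing fixed points at the end of a long path. It turns them into equilibria through imitation~\cite{babichenko} and hide-and-seek~\cite{dgp}. The use of two coprime orders is inspired by Conner and Floyd~\cite{cf}, and the chain of local relabelings by Cai, F\"urer and Immerman~\cite{cfi}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:equiv} defines equivariance. Section~\ref{sec:benefits} presents the upper bounds and Section~\ref{sec:limits} the lower bounds. Section~\ref{sec:conclusion} lists open questions. All proofs are in the appendix.

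\section{Preliminary}\label{sec:prelim}

\subsection{Game Theory}

\paragraph{Normal-Form Game}
There are $n\ge2$ players, each with $m\ge2$ actions. A game is a tuple $u=(u_1,\dots,u_n)$ of payoff tensors with entries in $[0,1]$, and $\Uu$ is the set of all games. We write $\norm{u-u'}$ for the largest difference between corresponding entries, and $B(u,r)$ for the closed ball in $\Uu$. For product strategies, $\norm{\sigma-\sigma'}=\max_i\norm{\sigma_i-\sigma_i'}_1$. Joint strategies are compared in $\ell_1$.

\paragraph{Equilibrium Approximation}
The \emph{exploitability} of a product strategy $\sigma$ is
\[
\Ee(\sigma,u)=\max_i\max_{a_i}\big[u_i(a_i,\sigma_{-i})-u_i(\sigma)\big],
\]
and $\sigma$ is an $\epsilon$-NE if $\Ee(\sigma,u)\le\epsilon$. The function $\Ee$ is convex in each $\sigma_i$ separately, and
\begin{equation}\label{eq:lip}
|\Ee(\sigma,u)-\Ee(\sigma',u')|\le 2\norm{u-u'}+2n\norm{\sigma-\sigma'}.
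\end{equation}
For a joint strategy, the same formula defines CCE exploitability. Letting the deviation depend on the recommended action defines CE exploitability. Both are convex in the joint strategy, and both equal $\Ee$ on product strategies.

\subsection{Equilibrium Approximator}

An \emph{NE approximator} maps games to product strategies, and a \emph{(C)CE approximator} maps games to joint strategies. An approximator $f$ is \emph{$L$-Lipschitz} if $\norm{f(u)-f(u')}\le L\norm{u-u'}$ for all $u,u'$. Its \emph{error} on a distribution $\Dd$ is $\EE_{u\sim\Dd}\,\Ee(f(u),u)$.

\begin{definition}[Smoothed distribution]
For $\tau\in[0,1]$, a distribution is \emph{$\tau$-smoothed} if it is the law of $v+\tau W$. Here $v$ is any random game with entries in $[0,1-\tau]$, and the entries of $W$ are uniform on $[0,1]$, independent of each other and of $v$. Every distribution is $0$-smoothed.
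\end{definition}

Throughout, $\log$ has base $2$, and constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$ and $\epsilon$.

\section{Equivariant Equilibrium Approximator}\label{sec:equiv}

A \emph{relabeling} $\rho=(\rho_1,\dots,\rho_n)$ consists of one permutation of each player's actions. It acts by $(\rho u)_j(a)=u_j(\rho^{-1}a)$ and $(\rho\sigma)_i(a_i)=\sigma_i(\rho_i^{-1}a_i)$, so that $\Ee(\rho\sigma,\rho u)=\Ee(\sigma,u)$.

\begin{definition}[\cite{duan}]
An NE approximator $f$ is \emph{player-permutation-equivariant (PPE)} if $f(\rho_iu)_i=\rho_if(u)_i$ for all $u$, $i$ and $\rho_i$. It is \emph{opponent-permutation-invariant (OPI)} if $f(\rho_iu)_j=f(u)_j$ whenever $j\ne i$.
\end{definition}

We call an approximator \emph{equivariant} if $f(\rho u)=\rho f(u)$ for all $\rho$ and $u$. For NE approximators this means both PPE and OPI.

\begin{definition}
$\Lgen(\Dd,\epsilon)$ is the infimum of all $L\ge1$ for which some $L$-Lipschitz NE approximator has error at most $\epsilon$ on $\Dd$. The same infimum over equivariant NE approximators is $\Leq(\Dd,\epsilon)$.
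\end{definition}

\subsection{Orbit Averaging}

Let $\bar f(u)=\EE_\rho\,\rho^{-1}f(\rho u)$, where $\rho$ is a uniformly random relabeling. The next lemma is a pointwise form of the averaging arguments in~\cite{duan}. It transfers lower bounds for equivariant approximators to those with only one of the two properties.

\begin{lemma}\label{lem:orbit}
The map $\bar f$ is equivariant, and its Lipschitz constant is at most that of $f$, for any relabeling-invariant norm on payoffs. If $f$ is OPI, or if $n=2$ and $f$ is PPE, then $\Ee(\bar f(u),u)\le\EE_\rho\,\Ee(f(\rho u),\rho u)$ for every $u$.
\end{lemma}

\section{Theoretical Analysis of Benefits}\label{sec:benefits}

In this section $n\ge2$ and $\epsilon\in(0,1)$ are arbitrary constants. The approximators may depend on $\Dd$.

\subsection{Unconstrained and (C)CE Approximators}

We begin with the benchmark.

\begin{theorem}\label{thm:gen}
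$\Lgen(\Dd,\epsilon)=O(\log^2m)$ for every distribution $\Dd$.
\end{theorem}

The proof selects among small-support strategy profiles using random priorities attached to their labels. For CE and CCE, the orbit averaging of~\cite{duan} then removes the dependence on labels.

\begin{corollary}\label{cor:ce}
For every $\Dd$ there is an equivariant $O(\log^2m)$-Lipschitz (C)CE approximator with error at most $\epsilon$.
\end{corollary}

\subsection{Equivariant NE Approximators}

An average of Nash equilibria need not be close to an equilibrium, so NE requires other methods.

\begin{theorem}\label{thm:refine}
$\Leq(\Dd,\epsilon)=O(m\log^3m)$ for every distribution $\Dd$.
\end{theorem}

We split the actions into ordered cells until the actions in each cell are nearly equivalent, and then solve the game between the cells. There may be about $nm$ splits, and a single one may be sensitive to perturbations of order $1/m$. The main point is to choose each split so that its sensitivity is governed by the size of its smaller side. See Appendix~\ref{app:refine}.

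\begin{theorem}\label{thm:smooth}
If $\Dd$ is $\tau$-smoothed with $\tau>0$, then $\Leq(\Dd,\epsilon)=O\big((1/\tau+\log^2m)\log^nm\big)$.
\end{theorem}

Here the priority of a profile is read from the low-order digits of the payoffs on a small subgame containing its support. See Appendix~\ref{app:smooth}.

\section{Theoretical Analysis of Limitations}\label{sec:limits}

\subsection{Bimatrix Games without Approximate Symmetry}

\begin{theorem}\label{thm:rigid}
There are absolute constants $c,C,\epsilon_1>0$ such that, for every sufficiently large $m$, some permutation-invariant distribution $\Dd_m$ on $m\times m$ bimatrix games has the following properties.
\begin{enumerate}
\item[(a)] $\norm{\rho u-u}\ge c$ for every $u$ in the support and every relabeling $\rho$ other than the identity.
\item[(b)] Some $C$-Lipschitz NE approximator outputs an exact NE of every game in the support.
\item[(c)] Every $L$-Lipschitz NE approximator that is PPE or OPI and has error at most $\epsilon_1$ satisfies $L\ge cm$.
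\end{enumerate}
\end{theorem}

The actions are arranged in $\Theta(m)$ layers, and the group $\ZZ_6$ acts on each layer. Consecutive layers are linked through an angle. Every approximate equilibrium is concentrated at the last layer and is far from $\ZZ_6$-invariant there. Turning any one link by a sixth of a turn has the same effect as relabeling all later layers. An equivariant approximator must therefore change its answer along each of $\Theta(m)$ independent directions, while an unconstrained one can keep its answer fixed.

The difficulty is to turn the links without creating an equilibrium elsewhere. We do this with a map whose fixed-point index $1=9-8$ is carried by orbits of sizes $3$ and $2$. See Appendix~\ref{app:rigid}.

The proof of (c) evaluates the approximator only on the support of $\Dd_m$. By (a), it therefore also covers the relaxed equivariance of~\cite{kaba}, which differs from equivariance only on symmetric inputs.

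\subsection{Large Exploitability}

The constant $\epsilon_1$ is very small. With more players, an explicit and nearly symmetric game gives a linear bound for every nontrivial target.

\begin{theorem}\label{thm:many}
Let $\epsilon\in(0,1)$, $\delta=(1-\epsilon)/8$, $n\ge8\delta^{-2}\ln(2/\delta)$ and $m\ge4/\delta$. There is a permutation-invariant distribution on which every $L$-Lipschitz OPI approximator with error at most $\epsilon$ satisfies $L\ge\delta^2m/2$.
\end{theorem}

\subsection{The Cost of Equivariance}

The upper and lower bounds combine as follows, with $1/0=\infty$.

\begin{theorem}\label{thm:main}
Fix $n\ge2$ and $\epsilon\in(0,1)$. Suppose that $\epsilon<\epsilon_1$, or that $n$ is sufficiently large in terms of $\epsilon$. Then for all $m\ge2$ and $\tau\in[0,1]$,
\[
\Omega\big(\min\{m,1/\tau\}\big)\ \le\ \sup_{\Dd\ \tau\text{-smoothed}}\Leq(\Dd,\epsilon)\ \le\ O\big(\min\{m,1/\tau\}\log^{n+2}m\big).
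\]
\end{theorem}

The gap also appears without any continuity assumption. Suppose that each player observes a private copy of $u$ with independent $N(0,1/s)$ errors in all entries, as after $s$ unit-variance samples per entry. Each player applies the same measurable map $f$, defined on all real payoff tensors, and plays her own component of its output.

\begin{corollary}\label{cor:samples}
Let $n=2$ and $0<\epsilon\le\epsilon_1$. On every distribution, some $f$ achieves expected exploitability at most $\epsilon$ with $s=O(\log^5m)$, and some equivariant $f$ does so with $s=O(m^2\log^7m)$. On $\Dd_m$, every $f$ that is PPE or OPI needs $s=\Omega(m)$.
\end{corollary}

\section{Conclusion and Future Work}\label{sec:conclusion}

For a fixed number of players and a fixed small error, equivariance is compatible with polylogarithmic Lipschitz constants for CE and CCE, and for NE on sufficiently noisy distributions. On general distributions it raises the constant needed for NE to $m$, up to logarithmic factors, even when no game is close to symmetric.

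Several questions remain. We have not closed the logarithmic gaps in Theorem~\ref{thm:main}, or the gap between $m$ and $m^2$ in Corollary~\ref{cor:samples}. We do not know the largest admissible $\epsilon_1$ for two players. It would also be useful to know how much of Theorem~\ref{thm:smooth} can be attained by the architectures used in practice.

\appendix

\section{Omitted Proofs in Section~\ref{sec:equiv}}

\begin{proof}[Proof of Lemma~\ref{lem:orbit}]
Equivariance follows by a change of variable in the group. The Lipschitz bound follows from the triangle inequality.

Put $\sigma^\rho=\rho^{-1}f(\rho u)$. If $f$ is OPI, then $\sigma^\rho_i=\rho_i^{-1}f(\rho_iu)_i$ depends only on $\rho_i$. If $n=2$ and $f$ is PPE, then $\sigma_i^\rho=f(\rho_{3-i}u)_i$ depends only on $\rho_{3-i}$. In both cases the components of $\sigma^\rho$ are independent. Jensen's inequality, applied to one player at a time, gives $\Ee(\EE\sigma^\rho,u)\le\EE\,\Ee(\sigma^\rho,u)=\EE\,\Ee(f(\rho u),\rho u)$.
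\end{proof}

\section{Omitted Proofs in Section~\ref{sec:benefits}}

\subsection{Useful Lemmas}

\begin{lemma}[\cite{lmm}]\label{lem:lmm}
For all $n$ and $\epsilon>0$ there is $C$ such that, for every integer $k\ge C\log m$, every $n$-player game with at most $m$ actions per player has an $\epsilon$-NE whose probabilities are multiples of $1/k$.
\end{lemma}

Given finitely many weights $w_c>0$ and independent standard exponential \emph{clocks} $E_c$, the \emph{winner} is the index that minimizes $E_c/w_c$. Ties are broken by a fixed order of the indices. The winner is $c$ with probability $p_c=w_c/\sum_{c'}w_{c'}$.

\begin{lemma}\label{lem:clock}
Let $\delta_c\in[0,1]$ and $\bar\delta=\sum_cp_c\delta_c$. With probability at least $1-3\bar\delta$, the winner is the same for all weights $w'$ that satisfy $|\ln(w'_c/w_c)|\le\delta_c$ for every $c$.
\end{lemma}

\begin{proof}
The index $c$ wins for all such $w'$ if it wins when its own weight is smallest and all other weights are largest. This has probability at least $p_ce^{-\delta_c}/\sum_{c'}p_{c'}e^{\delta_{c'}}$. These events are disjoint. Since $e^{-\delta}\ge1-\delta$ and $e^\delta\le1+2\delta$ on $[0,1]$, their total probability is at least $(1-\bar\delta)/(1+2\bar\delta)\ge1-3\bar\delta$.
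\end{proof}

\begin{lemma}\label{lem:fade}
For every NE approximator $h$ and every $r>0$, there is a $(4/r)$-Lipschitz approximator $f$ such that $f(u)=h(u)$ whenever $h$ is constant on $B(u,r)$. If $h$ is equivariant, so is $f$.
\end{lemma}

\begin{proof}
Let $\phi(u)=\min\{1,\dist(u,\{v:h(v)\ne h(u)\})/r\}$. Put $f=\phi h+(1-\phi)\sigma^0$, where $\sigma^0$ is the uniform profile. If $h(u)=h(u')$, then $|\phi(u)-\phi(u')|\le\norm{u-u'}/r$. Otherwise both $\phi(u)$ and $\phi(u')$ are at most $\norm{u-u'}/r$. Any two profiles are at distance at most $2$, so the bound holds in both cases.
\end{proof}

Call a random approximator $h$ an \emph{$(\epsilon,r)$-selector} for $\Dd$ if, with probability at least $1-\epsilon$ over $h$ and an independent $u\sim\Dd$, the map $h$ is constant on $B(u,r)$ and $h(u)$ is an $\epsilon$-NE of $u$. By Fubini's theorem, some realization of $h$ has this property with probability at least $1-\epsilon$ over $u$. Lemma~\ref{lem:fade} turns it into a $(4/r)$-Lipschitz approximator with error at most $2\epsilon$. Since we may rescale $\epsilon$, it suffices to construct selectors. For bounds on $\Leq$, their realizations must be equivariant.

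\subsection{Proofs of Theorem~\ref{thm:gen} and Corollary~\ref{cor:ce}}\label{app:gen}

Take $k=O(\log m)$ from Lemma~\ref{lem:lmm} with accuracy $\epsilon/2$. There are at most $N=m^{nk}$ profiles whose probabilities are multiples of $1/k$. Give each such profile $\sigma$ a clock and the weight $e^{-\lambda\Ee(\sigma,u)}$, where $\lambda=(2/\epsilon)\ln(2N/\epsilon)=O(\log^2m)$. Let $h(u)$ be the winner.

For any fixed $u$, the winner fails to be an $\epsilon$-NE with probability at most $Ne^{-\lambda\epsilon/2}=\epsilon/2$. Let $r_0=\epsilon/(12\lambda)$. By~\eqref{eq:lip} and Lemma~\ref{lem:clock}, $h$ is constant on $B(u,r_0)$ with probability at least $1-6\lambda r_0=1-\epsilon/2$. So $h$ is an $(\epsilon,r_0)$-selector for every distribution, which proves Theorem~\ref{thm:gen}. The same construction works when the players have at most $m$ actions.

For the corollary, let $f$ be given by Theorem~\ref{thm:gen} for the law of $\rho u$, where $u\sim\Dd$ and $\rho$ is uniform. The joint strategy $\pi(u)=\bigotimes_if(u)_i$ has Lipschitz constant at most $n$ times that of $f$. The average $\EE_\rho\,\rho^{-1}\pi(\rho u)$ obeys the same bound and is equivariant. By convexity, its CE and CCE errors on $\Dd$ are at most $\epsilon$. \qed

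\subsection{Proof of Theorem~\ref{thm:refine}}\label{app:refine}

Put
\[
H=\sum_{j=1}^m\frac1j,\qquad N=1+nm^n,\qquad\lambda=4\ln\frac{2nmN}{\epsilon},\qquad r=\frac{\epsilon^2}{48\lambda Hnm\log m}.
\]

\paragraph{Step 1: the refinement.}
We maintain an ordered partition of each player's actions into cells, starting with one cell per player. A \emph{split} consists of a player $i$, a cell $C$ of that player, one cell $C_j$ of each other player, and an integer $1\le k<|C|$. For $a\in C$, let $v(a)$ be the average of $u_i(a,\cdot)$ over $\prod_{j\ne i}C_j$. Sort these values as $v_1\ge\dots\ge v_{|C|}$. The split has
\[
\text{gap } g=v_k-v_{k+1},\qquad\text{size } s=\min\{k,|C|-k\},\qquad\text{score }\min\{1,2Hsg/\epsilon\}.
\]
There is one further option, \emph{stop}, with size $0$ and score $1/2$. The number of options is at most $N$.

In each round, give every option the weight $e^{\lambda\cdot\mathrm{score}}$ and find the winner. If it is a split with positive gap, replace $C$ by its top $k$ actions followed by the remaining ones. Otherwise halt. There are at most $nm$ rounds.

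The clock of a split is indexed by the round, the player $i$, the positions of the cells, and $k$. The clock of \emph{stop} is indexed by the round. No index refers to an action label. Hence, for fixed clocks, relabeling the game relabels the final partitions.

\paragraph{Step 2: accuracy.}
Fix $u$. Except with probability $nmNe^{-\lambda/4}=\epsilon/2$, the winner of every round has a score within $1/4$ of the largest score. Call this event $G$. On $G$, every winning split has score at least $1/4$, so its gap is at least $\epsilon/(4Hm)>2r$.

On $G$ the last winner is therefore \emph{stop}, and all scores in the last round are at most $3/4$. Every remaining split then has $g\le\epsilon/(2Hs)$. Summing over $k$ and using $\sum_k1/\min\{k,|C|-k\}\le2H$, we get
\begin{equation}\label{eq:equitable}
\max_{a\in C}v(a)-\min_{a\in C}v(a)\le\epsilon\qquad\text{for every player and every choice of cells.}
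\end{equation}

\paragraph{Step 3: stability.}
For fixed partitions, replacing $u$ by any $u'\in B(u,r)$ moves each $v_k$ by at most $r$. The logarithm of the weight of an option of size $s$ thus moves by at most $4\lambda Hsr/\epsilon\le1$. Apply Lemma~\ref{lem:clock} to each round of the run on $u$, conditionally on the earlier rounds. The probability that some $u'\in B(u,r)$ changes the winner of some round is at most
\[
\frac{12\lambda Hr}{\epsilon}\,\EE\Big[\sum_{\text{rounds}}\text{size of the winner}\Big].
\]
An action lies on the smaller side of an executed split at most $\log m$ times. At most one winning split is not executed. The sum is therefore always at most $nm\log m+m\le2nm\log m$, and the probability is at most $\epsilon/2$.

Suppose that no winner can change and that $G$ holds. Each executed split has gap above $2r$, so its top $k$ actions are the same for all $u'\in B(u,r)$. By induction on the rounds, the final partitions are constant on $B(u,r)$.

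\paragraph{Step 4: solving the quotient.}
Form the game whose actions are the positions of the cells and whose payoffs are the averages of $u$ over products of cells. Apply the selector of Appendix~\ref{app:gen} to it, with fresh clocks. Then spread the probability of each cell uniformly over its actions. The resulting map is equivariant.

For fixed partitions, the quotient is a $1$-Lipschitz function of $u$. By~\eqref{eq:equitable}, against opponents who are uniform on cells, an action earns at most $\epsilon$ more than the average of its cell. So an $\epsilon$-NE of the quotient gives a $2\epsilon$-NE of $u$. We have built an equivariant $(2\epsilon,\min\{r,r_0\})$-selector, and $1/\min\{r,r_0\}=O(m\log^3m)$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Let $k=\lceil C\log m\rceil$ for a large constant $C$. We may assume $m\ge k$, since Theorem~\ref{thm:refine} covers bounded $m$. A \emph{candidate} specifies, for each player, a list of $k$ distinct actions and a probability vector in $(\frac1k\ZZ)^k$. It defines a profile in the obvious way. There are at most $N=(m(k+1))^{nk}$ candidates, and by Lemma~\ref{lem:lmm} every game has a candidate that is an $(\epsilon/4)$-NE.

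Put $\lambda=(4/\epsilon)\ln(8N/\epsilon)=O(\log^2m)$. Let $\tau'=\tau/K$, where $K$ is the least positive integer with $\tau/K\le\epsilon/(64\lambda)$. Put $\eta=\epsilon/(16k^n)$ and $r=\eta\tau'/4$. Then $1/r$ is of the order claimed in the theorem.

\paragraph{Step 1: the selector.}
The \emph{bit} of a payoff $y$ is $\lfloor2y/\tau'\rfloor\bmod2$. The \emph{name} of a candidate consists of its probability vectors and the $k\times\dots\times k$ array of the bits of $u_1$ on its lists. Draw an independent clock for every conceivable name. Give each candidate $c$ the clock of its name and the weight $e^{-\lambda\Ee(c,u)}$. If a unique candidate minimizes clock over weight, output its profile. Otherwise output the uniform profile. A relabeling permutes the candidates and preserves their names and weights, so this map is equivariant.

Splitting $KW$ into integer and fractional parts gives $u=v'+\tau'W'$, where $W'$ has independent uniform entries and is independent of $v'$. Condition on $v'$, and let $p_c$ be the probability distribution proportional to $e^{-\lambda\Ee(c,v')}$. Every game in $B(u,r)$ is within $2\tau'$ of $v'$. Its weights are therefore within a factor $e^{\epsilon/16}$ of the weights at $v'$.

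Call $c$ \emph{accurate} if $\Ee(c,v')\le\epsilon/2$. Accurate candidates are $\epsilon$-NE of $u$. The others have total $p$-mass at most $Ne^{-\lambda\epsilon/4}=\epsilon/8$.

\paragraph{Step 2: most names are robust and unique.}
Call an entry \emph{fragile} if it is within $r$ of a multiple of $\tau'/2$. The entries are independent. Each has a uniform bit and is fragile with probability $\eta$. The \emph{possible names} of $c$ are those obtained by changing fragile bits, and they include all its names on $B(u,r)$. Their number $N_c$ satisfies
\[
\EE N_c=(1+\eta)^{k^n}\le1+\epsilon/8,\qquad\Pr[N_c>1]\le\epsilon/16.
\]
Call $c$ \emph{good} if $N_c=1$ and its name is not a possible name of any other candidate.

Fix $c$. Only a candidate with the same probability vectors can share its name. At most $(nkm)^s$ of these have lists that differ from those of $c$ in exactly $s\ge1$ positions. For each of them, at least $sk/n$ cells of the array refer to different entries under the two candidates. Each candidate reads an entry at most once, so at least $sk/(3n)$ of these cells involve pairwise disjoint pairs of entries. A pair has equal bits or a fragile member with probability at most $1/2+2\eta\le2/3$. Hence, for large $C$,
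\[
\Pr[c\text{ is not good}]\le\frac{\epsilon}{16}+\sum_{s\ge1}\Big(nkm\,(2/3)^{k/(3n)}\Big)^s\le\frac\epsilon8.
\]

\paragraph{Step 3: the winner.}
Condition also on $W'$. Let $\alpha$ be the $p$-mass of the candidates that are good and accurate, and let $\beta=\sum_cp_cN_c\ge1$. The clock of a good candidate $c$ is independent of the clocks of all possible names of other candidates. As in Lemma~\ref{lem:clock}, $c$ wins throughout $B(u,r)$ with probability at least $e^{-\epsilon/8}p_c/\beta$.

The selector therefore succeeds with probability at least
\[
e^{-\epsilon/8}\alpha/\beta\ \ge\ 1-\epsilon/8-(1-\alpha)-(\beta-1).
\]
By Steps 1 and 2, the expectation of this bound is at least $1-\epsilon/2$. So we have an equivariant $(\epsilon,r)$-selector. \qed

\section{Omitted Proofs in Section~\ref{sec:limits}}

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

We use the standard properties of the Brouwer degree and two classical facts. First, the pointwise product of two maps from $S^3$ to the unit quaternions has the sum of their degrees. Second is Hopf's extension theorem~\cite[Ch.~5]{hirsch}. It states that if $Q\subset\RR^N$ is a compact connected $N$-manifold with boundary, and a continuous $V:Q\to\RR^N$ is nonzero on $\partial Q$ and has degree $0$, then some nowhere-zero continuous map on $Q$ agrees with $V$ on $\partial Q$.

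All constants in this proof are absolute. In particular, they do not depend on the number $J$ or the angles $\theta$ introduced below.

\paragraph{Step 1: a map of index one.}
Let $U=\mathbb H^2\cong\RR^8$, write its points as $z=(q_2,q_3)$, and let $B\subset U$ be the closed ball of radius $6$. For $\varphi\in\RR/6\ZZ$ define the isometry
\[
R_\varphi z=(e^{2\pi\qi\varphi/2}q_2,\ e^{2\pi\qi\varphi/3}q_3).
\]
Note that $|R_{\pm1}z-z|\ge|z|$.

Write a nonzero quaternion as $q=y+y'\qj$ with $y,y'\in\mathbb C$. For $p\in\{2,3\}$, let $g_p(q)\in S^3$ be $y^p+y'^p\qj$ divided by its norm. On each sphere around $0$, the map $g_p$ has degree $p^2$. For a unit quaternion $A$, define $M_A:U\to U$ componentwise by
\[
q_p\ \longmapsto\ \big(1-\big||q_p|-2\big|\big)_+\;q_p\,\big(1+(A\,g_p(q_p))^{e_p}\big),\qquad e_2=-2,\quad e_3=1,
\]
with value $0$ at $q_p=0$. This map is Lipschitz in $(A,z)$, vanishes for $|z|\le1$, and has norm at most $4\sqrt2<6$. Since $g_p(e^{2\pi\qi\varphi/p}q)=e^{2\pi\qi\varphi}g_p(q)$,
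\begin{equation}\label{eq:twist}
M_{Ae^{-2\pi\qi\varphi}}(R_\varphi z)=R_\varphi M_A(z).
\end{equation}

Define the open set
\[
P=\{\tfrac12<|q_2|<2,\ |q_3|<\tfrac12\}\ \cup\ \{|q_2|<\tfrac12,\ \tfrac12<|q_3|<2\}.
\]
On $|q_p|=1/2$, component $p$ of $\mathrm{id}-M_A$ equals $q_p$ and has degree $1$. On $|q_p|=2$, it equals $-q_p(Ag_p(q_p))^{e_p}$ and has degree $1+e_pp^2$. Hence $M_A$ has no fixed point on $\partial P$. By additivity and the product formula,
\begin{equation}\label{eq:index}
\deg(\mathrm{id}-M_A,P)=4e_2+9e_3=1.
\end{equation}

Let $\omega(z)$ be $4(\dist(z,U\setminus P)-\dist(z,P))$, truncated to $[-1,1]$. It is invariant under every $R_\varphi$. It is positive exactly on $P$, zero exactly on $\partial P$, and equal to $-1$ for $|z|\le1/4$. Let $\chi(z)$ be $2-8|z|$, truncated to $[0,1]$. Fix a unit vector $z_0\in U$.

\paragraph{Step 2: the start of the path.}

\begin{lemma}\label{lem:start}
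There is a Lipschitz map $F:[0,1]\times B\to[0,3]\times B$ with no fixed point, such that $F(t,z)=(0,z_0)$ for $|z|\le1/8$ and $F(1,z)=(1+\omega(z),\,M_1(z)+\chi(z)z_0)$.
\end{lemma}

\begin{proof}
The map
\[
F^0(t,z)=\big(1+\omega(z)+(1-t)(1-\chi(z)),\ M_1(z)+\chi(z)z_0\big)
\]
has the required range and the required values. It has no fixed point with $|z|\le1/8$ or $|z|=6$. It has none with $t=0$, because its first coordinate is then positive for $|z|>1/8$. It has none with $t=1$, because $M_1$ has no fixed point on $\partial P$. So all its fixed points lie in the interior of the connected set $Q=[0,1]\times\{1/8\le|z|\le6\}$.

Let $W(z)=z-M_1(z)-\chi(z)z_0$. The linear homotopy from $\mathrm{id}-F^0$ to $(t(1-\omega(z))-1,\,W(z))$ has no zero on the boundary of $[0,1]\times B$. Indeed, the two maps agree at $t=1$, both first coordinates are negative at $t=0$ wherever $W=0$, and $W\ne0$ on $\partial B$.

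All zeros of the second map lie over $\Omega=\{|z|<6:\omega(z)<0\}$. Over $\Omega$, its first coordinate is negative at $t=0$ and positive at $t=1$, so it may be deformed to $2t-1$. The degree is therefore
\[
\deg(W,\Omega)=\deg(W,B)-\deg(W,P)=1-1=0,
\]
by~\eqref{eq:index} and because $|z-W(z)|<6$ on $\partial B$.

Apply Hopf's theorem to a slightly smaller copy of $Q$ with rounded corners. This gives a nowhere-zero field $V$ on $[0,1]\times B$ that equals $F^0-\mathrm{id}$ outside a compact subset $Q_0$ of the interior of $Q$. After mollifying $V-(F^0-\mathrm{id})$ and enlarging $Q_0$ slightly, we may assume that $V$ is Lipschitz.

Take a Lipschitz function $\psi$ with values in $(0,1]$ that equals $1$ outside the interior of $Q$, and is so small on $Q_0$ that $F=\mathrm{id}+\psi V$ maps $Q_0$ into $Q$. Outside $Q_0$, the map $F$ is a convex combination of $\mathrm{id}$ and $F^0$. So $F$ has all the stated properties.
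\end{proof}

\paragraph{Step 3: the twisted path.}
Let $J\ge6$. Let $X$ be the set of all $x=(x_0,\dots,x_J)\in U^{J+1}$ that have $\sum_l|x_l|\le6$ and vanish outside two consecutive \emph{layers}. We call $\{l,l+1\}$ \emph{window} $l$. The set $X$ carries the Euclidean norm.

The parameters are $\theta_1,\dots,\theta_J\in\RR/6\ZZ$. The indices $1,2,3,J-1,J$ are \emph{frozen}, meaning that $\theta_l=0$ there. The other $d=J-5$ indices are \emph{free}. Put $\Theta_l=\theta_1+\dots+\theta_l$ and $\Theta_0=0$. Define
\[
t(x)=\frac{\sum_ll|x_l|}{\sum_l|x_l|},\qquad z(x)=\sum_lR_{\Theta_l}x_l,\qquad\enc(t,z)_l=(1-|t-l|)_+R_{-\Theta_l}z,
\]
with $t(0)=0$. The map $\enc$ sends $[0,J]\times B$ into $X$. We have $z(\enc(t,z))=z$, and $t(\enc(t,z))=t$ when $z\ne0$.

Define a path $A(t)$ of unit quaternions by $A(l)=e^{-2\pi\qi\Theta_l}$ and $A(l+\frac12)=\qj A(l)$. Consecutive values are orthogonal, and we join them by quarter circles at constant speed. Writing $t=t(x)$ and $z=z(x)$, set
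\[
T_\theta(x)=
\begin{cases}
\enc(F(t,z)),&t\le1,\\
\enc(0,\chi(z)z_0)+\enc\big(\min\{t+\omega(z),J\},\,M_{A(t)}(z)\big),&t\ge1.
\end{cases}
\]
In the second line at most one term is nonzero, so $T_\theta$ maps $X$ into $X$. The two lines agree at $t=1$.

\begin{lemma}\label{lem:T}
There are constants $\Lambda,c_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] $T_\theta$ is $\Lambda$-Lipschitz on $X$.
\item[(ii)] If $\norm{T_\theta(x)-x}\le c_0$, then $|x_J|\ge0.4$.
\item[(iii)] If $x$ is supported in window $l$, then $T_\theta(x)$ is supported in layers $0,\dots,3$ and $l-1,\dots,l+2$. It depends only on $\theta_l,\theta_{l+1},\theta_{l+2}$, and is $\Lambda$-Lipschitz in them.
\end{enumerate}
\end{lemma}

\begin{proof}
We always have $|z(x)-z(x')|\le2\norm{x-x'}$. Suppose that $|z(x)|\ge1/8$ and $\norm{x-x'}\le1/100$. Some block of $x$ has norm at least $1/16$, so it is also nonzero in $x'$. Both supports then lie in three consecutive layers, and $|t(x)-t(x')|=O(\norm{x-x'})$.

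(i) The map $T_\theta$ is a bounded, uniformly Lipschitz function of $(t,z)$, and it is constant on $|z|\le1/8$. The preceding estimates give the claim.

(ii) Write $T_\theta(x)=\enc(t',z')$ as in the definition, so that $|z'-z|\le2c_0$. Take $c_0$ small. If $|z|\le1/8$, then $z'=z_0$, which is impossible. So $|z|>1/8$, $z'\neq0$ and $|t'-t|=O(c_0)$. Lemma~\ref{lem:start} and compactness exclude $t\le1$. If $t\ge1$ and $|z|\le1/4$, then $t'=0$, which is also excluded.

Thus $z'=M_{A(t)}(z)$ and $t'=\min\{t+\omega(z),J\}$. The function $|M_A(z)-z|+|\omega(z)|$ has a positive minimum on $S^3\times B$, so $|\omega(z)|$ is bounded below by a positive constant. It follows that $\omega(z)>0$ and $t\ge J-O(c_0)$. Hence $z\in P$ and $\sum_l|x_l|\ge|z|>1/2$. All but an $O(c_0)$ fraction of this sum lies in layer $J$.

(iii) If $t\le1$, only layers $0,\dots,3$ are involved, and $\Theta$ vanishes on them. If $t\ge1$, the first term lies in layer $0$ and depends only on $|z|=|x_l+R_{\theta_{l+1}}x_{l+1}|$. By~\eqref{eq:twist}, the second term is unchanged when $\Theta_l$ is subtracted from every $\Theta_{l'}$. After that subtraction, its formula involves only the stated layers and angles, in a Lipschitz way.
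\end{proof}

The set $X$ is not convex. The next lemma, a variance analogue of Michael's paraconvexity~\cite{michael}, shows that it is close enough to convex. This is what allows a game with only $O(J)$ actions.

\begin{lemma}\label{lem:para}
If $x$ is a random point of $X$ with mean $\bar x$, then $\dist(\bar x,X)^2\le\frac34\EE\norm{x-\bar x}^2$.
\end{lemma}

\begin{proof}
Assign to $x$ a window containing its support, and let $p_l$ be the probability that this window contains layer $l$. Layers with $p_l=0$ can be ignored. By Cauchy--Schwarz, $|\bar x_l|^2\le p_l\EE|x_l|^2$. Hence $\EE|x_l-\bar x_l|^2\ge|\bar x_l|^2(1-p_l)/p_l$.

Draw three such windows independently and restrict $\bar x$ to the median one. The result lies in $X$. If two of the windows contain $l$, so does the median. Layer $l$ is therefore dropped with probability at most
\[
(1-p_l)^2(1+2p_l)\le\tfrac34(1-p_l)/p_l.
\]
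Multiply by $|\bar x_l|^2$ and sum over $l$.
\end{proof}

\paragraph{Step 4: the games.}
Fix an even $k$ with $(3/4)^k\Lambda^2\le1/2$, and a small constant $\zeta>0$ to be chosen in Step 5. Put $\eta=10^{-4}/k^2$ and $\epsilon_0=\eta\zeta/(3k^2)$. Let $\mathcal N$ be a finite $\zeta$-dense subset of $\{(y,y')\in U^2:|y|+|y'|\le6\}$.

An action $a$ consists of a \emph{role} $j\in\{1,\dots,k\}$, a window $l$, a point $(y,y')\in\mathcal N$, and \emph{labels} $g,g'\in\ZZ_6$ on layers $l$ and $l+1$. Player 1 owns the even roles and player 2 the odd ones. Let $x(a)\in X$ have the blocks $R_gy$ and $R_{g'}y'$ in window $l$. Each player has $18k|\mathcal N|J$ actions. Choose $J$ as large as $m$ allows, and reach exactly $m$ by adding a bounded number of copies of an action in window $0$. Then $d=\Theta(m)$.

When an action $a$ of role $j$ meets an opposing action $b$ of role $j-1$, counted cyclically, its \emph{loss} is
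\[
\norm{x(a)}^2-2\langle x(a),x(b)\rangle\quad\text{if }j\ne1,\qquad\qquad\norm{x(a)}^2-2\langle x(a),T_\theta(x(b))\rangle\quad\text{if }j=1.
\]
Against other roles the loss is $0$. All losses lie in $[-108,108]$. Let $h=1$ if the two roles played are $2i$ and $2i-1$ for some $i$, and $h=0$ otherwise. The \emph{base payoff} is $\frac12+\frac h4-\eta\cdot\text{loss}$ for player 1 and $\frac12-\frac h4-\eta\cdot\text{loss}$ for player 2. Player 1's base payoff does not involve $\theta$, and its values lie in a finite set that does not depend on $J$.

Let $\Gamma$ be the group of all $\gamma\in\ZZ_6^{J+1}$ with $\gamma_0=0$ and with $\gamma_l=\gamma_{l-1}$ for every frozen $l$. It relabels the actions by adding $\gamma_l$ to every label on layer $l$. It fixes all actions in window $0$.

We now add small terms that remove every approximate symmetry. The \emph{type} of an action records its role and its point of $\mathcal N$. It also records $g'-g$ if $l+1$ is frozen, and $g$ if $l=0$. Each added copy gets a type of its own. The \emph{color} of a pair $(a,b)$ of opposing actions records:
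\begin{itemize}
\item both types;
\item the difference of their windows, if it is $-1$, $0$ or $1$;
\item the difference of their labels on each layer that they share.
\end{itemize}
The number of colors is bounded, and $\Gamma$ preserves colors.

Conversely, every color-preserving relabeling lies in $\Gamma$. It permutes the windows and preserves their succession, so it fixes each window. It preserves all label differences between opposing actions on layer $l$, so it adds one constant $\gamma_l$ to all labels there. The types then force $\gamma\in\Gamma$.

Number the colors. Let the \emph{skeleton} $S$ be player 1's base payoff plus $\eta_1$ times the color number. Choose the constant $\eta_1>0$ so small that the added term is at most $\epsilon_0/2$ and each value of $S$ determines the color. Choose a positive constant $\eta_2\le\epsilon_0/2$ such that distinct values of $S$ differ by at least $10\eta_2$.

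In the game $u_\theta$, player 2 receives the base payoff. If player 1 plays $a$, with window $l$ and labels $g,g'$, she receives
\[
S(a,b)+\eta_2\,\mathbf 1[b\text{ is in window }l]\,\cos\frac{\pi(\theta_{l+1}+g'-g)}3.
\]
Let $\Dd_m$ be the law of $\rho u_\theta$, where $\rho$ and the free angles are independent and uniform.

For $\gamma\in\Gamma$, replacing $\Theta_l$ by $\Theta_l-\gamma_l$ and $x_l$ by $R_{\gamma_l}x_l$ leaves $t(x)$, $z(x)$ and the path $A$ unchanged. It applies $R_{\gamma_l}$ to layer $l$ of $\enc$. The argument of the cosine is also unchanged. Therefore
\begin{equation}\label{eq:gauge}
\gamma u_\theta=u_{\theta'},\qquad\text{where }\theta'_l=\theta_l-\gamma_l+\gamma_{l-1}.
\end{equation}
By Lemma~\ref{lem:T}(iii), each entry of $u_\theta$ depends on $O(1)$ angles, and each angle affects $O(1)$ entries. Hence
\begin{equation}\label{eq:param}
\norm{u_\theta-u_{\theta'}}=O(\norm{\theta-\theta'}_\infty),\qquad\norm{u_\theta-u_{\theta'}}_2=O(\norm{\theta-\theta'}_2).
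\end{equation}

\paragraph{Step 5: the equilibria.}

\begin{lemma}\label{lem:NE}
If $\zeta$ is small enough, every $\epsilon_0$-NE $\sigma$ of $u_\theta$ satisfies $|\EE_{a\sim\sigma_1}x(a)_J|\ge0.35$. Moreover, every pure best response to $\sigma$ lies in window $J-1$.
\end{lemma}

\begin{proof}
The profile $\sigma$ is a $3\epsilon_0$-NE for the base payoffs. Let $p,q$ be the two players' distributions over their $k/2$ roles, and put $\xi=4(3\epsilon_0+216\eta)$. Then $\max q-\langle p,q\rangle\le\xi$ and $\langle p,q\rangle-\min p\le\xi$. Since $\min p\le2/k\le\max q$, we get $\min p\ge2/k-2\xi$ and $\max q\le2/k+2\xi$. The latter gives $\min q\ge2/k-k\xi$. As $\xi\le1/k^2$, every role has probability at least $1/k$.

Let $x^j$ have the law of $x(a)$ given role $j$, and let $x^0=T_\theta(x^k)$. Write $\bar x^j$ for the mean and $V_j=\EE\norm{x^j-\bar x^j}^2$. Against role $j-1$, an action $a$ of role $j$ has expected loss $\norm{x(a)-\bar x^{j-1}}^2$ minus a term that does not depend on $a$.

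A player can change her play within role $j$ alone, which leaves $h$ unchanged. So the expected loss of role $j$ is within $3\epsilon_0k^2/\eta=\zeta$ of that of the best action of this role. Using $\mathcal N$ in place of all of $X$ costs at most $24\zeta$. Lemma~\ref{lem:para} now gives
\[
V_j+\norm{\bar x^j-\bar x^{j-1}}^2\le\tfrac34V_{j-1}+25\zeta\qquad(1\le j\le k).
\]
A variance is half the mean squared distance between two independent copies, so $V_0\le\Lambda^2V_k$. Hence $V_k\le V_k/2+100\zeta$. All $V_j$ and all $\norm{\bar x^j-\bar x^{j-1}}^2$ are therefore $O(\zeta)$.

Choose $x^*$ in the support of $x^k$ with $\norm{x^*-\bar x^k}^2\le V_k$. All the means $\bar x^0,\dots,\bar x^k$ are within $O(\sqrt\zeta)$ of $x^*$. Also $\norm{T_\theta(x^*)-\bar x^0}\le\Lambda\EE\norm{x^*-x^k}=O(\sqrt\zeta)$. For small $\zeta$, Lemma~\ref{lem:T}(ii) gives $|x^*_J|\ge0.4$, and all means are within $0.05$ of $x^*$. This proves the first claim.

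An action of role $j$ outside window $J-1$ vanishes in layer $J$, so it is at distance at least $0.35$ from $\bar x^{j-1}$. Some action of the same role is within $0.1$ of $\bar x^{j-1}$. The base payoff of the latter is higher by at least $0.1\eta/k>2\epsilon_0$, so the former is not a best response in $u_\theta$.
\end{proof}

\paragraph{Step 6: the three claims.}

(a) It suffices to consider $u=u_\theta$. If $\norm{\rho u_\theta-u_\theta}<\eta_2/2$, then $\rho$ preserves $S$, so $\rho$ is some $\gamma\in\Gamma$. If $\gamma\ne0$, then $s=\gamma_{l+1}-\gamma_l\ne0$ for some $l$. Within window $l$, the relabeling changes player 1's payoffs by
\[
\eta_2\Big|\cos\frac{\pi(\varphi+s)}3-\cos\frac{\pi\varphi}3\Big|=2\eta_2\Big|\sin\frac{\pi s}6\,\sin\frac{\pi(2\varphi+s)}6\Big|,\qquad\varphi\in\theta_{l+1}+\ZZ_6.
\]
The largest of these numbers is at least $\eta_2\sqrt3/2$, a contradiction.

(b) Let $\sigma^*$ be an exact NE of the game with $\theta=0$. By Lemma~\ref{lem:NE}, it is supported in window $J-1$. A player's payoffs against opposing actions in this window involve only frozen angles, by Lemma~\ref{lem:T}(iii). So $\sigma^*$ is an NE of every $u_\theta$.

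Group the games $\rho u_\theta$ by their skeleton $\rho S$, and choose one representative $\rho$ for each group. The stabilizer of $S$ is $\Gamma$, so by~\eqref{eq:gauge} the group consists exactly of the games $\rho u_\theta$ with this $\rho$. Hence $\rho\sigma^*$ is an NE of all of them. Different groups are at distance at least $8\eta_2$. Assign $\rho\sigma^*$ to every game within $\eta_2$ of the group, and the uniform profile to all remaining games. Lemma~\ref{lem:fade} with $r=\eta_2$ gives the required approximator.

(c) Put $\epsilon_1=\epsilon_0/2$. By Lemma~\ref{lem:orbit}, we may replace the approximator by an equivariant $L$-Lipschitz $f$ with $\EE_\theta\Ee(f(u_\theta),u_\theta)\le\epsilon_1$. Define
\[
Z(\theta)=\EE_{a\sim f(u_\theta)_1}\,x(a)_J\in U.
\]
By Markov's inequality and Lemma~\ref{lem:NE}, $\EE_\theta|Z|\ge1/6$.

For a free index $l$, let $\mathbf e_l$ be the corresponding unit vector. Apply~\eqref{eq:gauge} with $\gamma=-1$ on layers $l,\dots,J$ and $\gamma=0$ on the others. Equivariance gives $Z(\theta+\mathbf e_l)=R_{-1}Z(\theta)$. The map $Z$ is Lipschitz by~\eqref{eq:param}, so
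\[
\EE|Z|\le\EE|Z(\theta+\mathbf e_l)-Z(\theta)|\le\EE|\partial_lZ|.
\]
Let $Z_1,\dots,Z_8$ be the real coordinates of $Z$. Summing over the $d$ free indices gives
\begin{equation}\label{eq:poincare}
\frac d6\le\sum_{i=1}^8\EE\norm{\nabla Z_i}_1.
\end{equation}
Each $Z_i$ is $O(L)$-Lipschitz for the $\ell_\infty$ norm, so $\norm{\nabla Z_i}_1=O(L)$ almost everywhere. Hence $L=\Omega(d)=\Omega(m)$. \qed

\subsection{Proof of Theorem~\ref{thm:many}}

Let every player's actions be $0,\frac1m,\dots,\frac{m-1}m$, and write $\{y\}$ for the fractional part of $y$. Let $g:\RR\to[0,1]$ be $1$-periodic and $(1/\delta)$-Lipschitz, with $g=1$ within $\delta$ of $\ZZ$ and $g=0$ at distance at least $2\delta$ from $\ZZ$. Define
\[
u_i(a)=g(Q_i),\qquad Q_i=a_i-\frac1n\sum_{j\ne i}\{a_i-a_j\}.
\]
Let $\rho$ add $1/m$ modulo $1$ to every action. This adds $1/m$ to $Q_i$ modulo $1$, so $\norm{\rho u-u}\le1/(\delta m)$.

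\paragraph{Step 1.}
For a profile $\sigma$, put $\mu=\frac1n\sum_i\sigma_i$. We show that $\sigma$ is not an $\epsilon$-NE if $\mu(a)\le\delta/2$ for all $a$. Let $b\sim\mu$ and $\Phi(a)=\Pr[b\le a]$, and define
\[
q(a)=a-\EE\{a-b\}=\Phi(a)+\EE b-1.
\]
If player $i$ plays $a$, the mean of $Q_i$ is within $1/n\le\delta/4$ of $q(a)$. By Hoeffding's inequality, $|Q_i-q(a)|\le\delta/2$ except with probability $2e^{-n\delta^2/8}\le\delta$.

The first $a$ with $\Phi(a)\ge1-\EE b$ has $0\le q(a)\le\delta/2$. Any player earns at least $1-\delta$ by deviating to it.

On the other hand, an action with $\dist(q(a),\ZZ)\ge5\delta/2$ earns at most $\delta$. For the remaining actions, the disjoint intervals $(\Phi(a)-\mu(a),\Phi(a)]$ lie in one arc of length $5.5\delta$ in $\RR/\ZZ$. These actions therefore have $\mu$-mass at most $5.5\delta$. So the average payoff of the players is at most $6.5\delta$, and $\Ee(\sigma,u)\ge1-7.5\delta>\epsilon$.

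\paragraph{Step 2.}
Take the uniform distribution over the relabelings of $u$. By Lemma~\ref{lem:orbit}, we may assume that $f$ is equivariant and that $\sigma=f(u)$ is an $\epsilon$-NE. By Step 1, $\max\mu>\delta/2$, while $\min\mu\le1/m\le\delta/4$. Going around the cycle of actions gives $\norm{\rho\mu-\mu}_1\ge\delta/2$. Therefore
\[
\frac\delta2\le\norm{\rho\sigma-\sigma}=\norm{f(\rho u)-f(u)}\le\frac L{\delta m}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bound follows from Theorems~\ref{thm:refine} and~\ref{thm:smooth}. Since $\Leq\ge1$, we may assume for the lower bound that $m$ is large.

There are a constant $\epsilon'>\epsilon$ and a distribution $\Dd$ with $\Leq(\Dd,\epsilon')=\Omega(m)$. If $\epsilon<\epsilon_1$, take $\epsilon'=\epsilon_1$ in Theorem~\ref{thm:rigid}, and add $n-2$ players who receive $0$ and affect nobody. An equivariant approximator for such games yields one for bimatrix games, with no larger error or Lipschitz constant. If instead $n$ is large, take $\epsilon'=(1+\epsilon)/2$ in Theorem~\ref{thm:many}.

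For $u\sim\Dd$, the game $u'=(1-\tau)u+\tau W$ has a $\tau$-smoothed law, and $\norm{u'-u}\le\tau$. Suppose that an equivariant $L$-Lipschitz approximator, with $L\ge1$, has error at most $\epsilon$ on this law. By~\eqref{eq:lip}, its error on $\Dd$ is at most $\epsilon+3nL\tau$. So either $L\tau\ge(\epsilon'-\epsilon)/(3n)$ or $L=\Omega(m)$. \qed

\subsection{Proof of Corollary~\ref{cor:samples}}

For the upper bounds, truncate the observations to $[0,1]$ and apply an $L$-Lipschitz approximator with error $\epsilon/2$. The largest observation error has expectation $O(\sqrt{(\log m)/s})$. By~\eqref{eq:lip}, $s=O(L^2\log m)$ suffices. Now use Theorems~\ref{thm:gen} and~\ref{thm:refine}.

For the lower bound, let $f_s(u)$ be the expectation of $f$ on a noisy copy of $u$. It inherits PPE or OPI from $f$. The players' observations are independent, so separate convexity shows that $f_s$ has error at most $\epsilon$ on $\Dd_m$.

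The densities of the observations at $u$ and at $u'$ are at $L^1$ distance at most $\sqrt s\,\norm{u-u'}_2$. Hence $f_s$ is $\sqrt s$-Lipschitz for the Euclidean norm on payoffs, and so is its orbit average. Define $Z$ from this orbit average as in the proof of Theorem~\ref{thm:rigid}(c). The second bound in~\eqref{eq:param} gives
\[
\norm{\nabla Z_i}_1\le\sqrt d\,\norm{\nabla Z_i}_2=O(\sqrt{ds})
\]
almost everywhere. By~\eqref{eq:poincare}, $s=\Omega(d)=\Omega(m)$. \qed

\end{document}
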